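# EXACT COMPATIBILITY CONDITIONS FOR OPTIMISTIC GRADIENT METHODS WITH BLOCKWISE PARAMETERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The admissible region of the generalized optimistic gradient method (GOGD) is known exactly when all coordinates share one step and one correction parameter. We ask what happens when each player, or block of coordinates, chooses its own admissible pair. For $L$-Lipschitz weak-Minty operators with $|\rho|L<1$, we attach an explicit interval to every pair and prove that residuals vanish on all instances if and only if these intervals have a common point. If the intervals overlap, the residuals are square summable. If they only touch, the worst-case best-iterate squared residual has exact order $N^{-1/2}$. If two are disjoint, the method diverges exponentially on a three-dimensional example. Linear stability analysis does not detect this condition: on finite-dimensional affine problems, any admissible pairs converge together. The obstruction also occurs in structured problems. At $\rho L=1/9$, the standard optimistic steps $1/(4L)$ and $1/(2L)$ are both admissible, yet giving one to each side of a smooth minimax problem can produce a cycle. In the monotone case, every admissible pair has an admissible partner with which it cycles on a strongly monotone operator.

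## 1 Introduction

Players who learn in a game need not use the same parameters. Even in centrally run minimax training, the two sides often receive different steps (Heusel et al., 2017). A convergence guarantee for a single parameter pair therefore leaves a basic question: can parameters that work separately be used together?

We answer this question for GOGD. Let $F=(F^1,\dots,F^n)$ act on a product $\mathcal H=\mathcal H^1\times\dots\times\mathcal H^n$ of real Hilbert spaces. Block $i$ uses a positive pair $p_i=(\alpha_i,\beta_i)$ and updates

$$x^i_{k+1}=x^i_k-(\alpha_i+\beta_i)F^i(x_k)+\beta_iF^i(x_{k-1}),\qquad k\ge1. \tag{1}$$

A block may represent a player, a group of players, or a layer of a model. The choice $\alpha_i=\beta_i$ is the standard optimistic gradient (OG) step.

For $n=1$, Anonymous (2027) determined the exact admissible region over Lipschitz weak-Minty operators and showed that a linear rotation accounts for its boundary. For $n\ge2$, we show that membership in this region remains sufficient for finite-dimensional affine operators, but that nonlinear operators impose a further condition. With Lipschitz constant one and weak-Minty parameter $\rho$, it reads

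$$\max_i\frac{\alpha_i+2\beta_i+2\rho}{4-(\alpha_i+2\beta_i)^2}\ \le\ \min_i\frac{2\beta_i-2\rho-\alpha_i}{\alpha_i^2}.$$

The reason is that the Lipschitz and weak-Minty inequalities constrain only sums over blocks. A slowly rotating block has a surplus in the first inequality and a deficit in the second. A block that alternates in sign has the opposite balance. A nonlinear operator can couple the two motions so that each covers the deficit of the other, whereas a linear operator cannot couple different frequencies. The displayed condition says exactly when this exchange cannot sustain a trajectory.

Our upper bounds use a potential with one multiplier shared by all blocks. An explicit operator on $\mathbb R^3$ gives the matching lower bounds, including the slower rate in the case of equality.

## 2 Related work

OG originates with Popov (1980). Böhm (2023) analyzed its two-parameter form under the weak-Minty condition of Diakonikolas et al. (2021). The closest work is Anonymous (2027), whose exact region for a common pair is our starting point. Our potential is modelled on theirs, and identity (12) below is the boundary case of their Lemma 5.2, rewritten in our notation.

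Player-specific parameters have been studied under additional structure or with small steps. Zhang & Yu (2020) give exact conditions for bilinear zero-sum games. Mahdavinia et al. (2022) give sufficient conditions for nonconvex–strongly-concave problems, and Hadiji & Sachs (2026) treat optimistic exponential weights with unequal steps in bimatrix games. For variationally stable games, Hsieh et al. (2022, Theorems 2 and 4) prove convergence of (1), also under multiplicative noise, in a range of small parameters. Section 4 compares their noiseless range with ours. We are not aware of an earlier exact blockwise condition for the weak-Minty class.

Multipliers and frequency-domain tests come from robust control (Megretski & Rantzer, 1997). Lessard et al. (2016) exhibited a heavy-ball cycle at parameters that are stable on quadratics, and Goujaud et al. (2023) constructed such cycles systematically on roots of unity. We follow their approach of prescribing a trajectory and then interpolating an operator. In our examples, each pair used alone is admissible on the whole nonlinear class, so the failure is caused by combining them.

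## 3 Main results

**Assumption 3.1.** The mapping $F\colon\mathcal H\to\mathcal H$ is $L$-Lipschitz and has a zero $x_\star$ such that

$$\langle F(x),x-x_\star\rangle+\rho\|F(x)\|^2\ge0\qquad(x\in\mathcal H), \tag{2}$$

where $L>0$ and $|\rho|L<1$.

Replacing $(F,\alpha_i,\beta_i,\rho)$ by $(F/L,L\alpha_i,L\beta_i,L\rho)$ preserves (1) and (2), so we take $L=1$ from now on. An *instance* consists of spaces $\mathcal H^i$, some of which may be trivial, an operator satisfying Assumption 3.1, and points $x_0,x_1$. We write $D^2:=\|x_0-x_\star\|^2+\|x_1-x_\star\|^2$.

For $n=1$, residuals vanish on every instance if and only if the pair belongs to

$$\mathcal R:=\{(\alpha,\beta)\mid \max\{0,\rho\}<\beta<1,\ 0<\alpha<\Psi(\beta)\},\qquad \Psi(\beta):=\frac{2(\beta-\rho)(1-\beta^2)}{1+\beta^2-2\beta\rho}$$

(Anonymous, 2027, Theorem 3.2 and the remark following it). We call these pairs *admissible*. Since one block may be the whole space, admissibility of every $p_i$ is necessary for any $n$. For $p=(\alpha,\beta)$, put $\sigma:=\alpha+2\beta$ and

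$$\lambda^-(p):=\frac{\sigma+2\rho}{4-\sigma^2},\qquad \lambda^+(p):=\frac{2\beta-2\rho-\alpha}{\alpha^2},\qquad I(p):=[\lambda^-(p),\lambda^+(p)]. \tag{3}$$

Lemma 4.1 shows that $\sigma<2$ and $\max\{0,\lambda^-\}<\lambda^+$ on $\mathcal R$. A subscript $i$ indicates evaluation at $p_i$. The *overlap* of the pairs is

$$\Delta:=\min_i\lambda_i^+-\max_i\lambda_i^-.$$

**Theorem 3.2.** *Let $|\rho|<1$ and $p_1,\dots,p_n\in\mathcal R$. There are constants $c,C>0$, depending only on $\rho$ and the pairs, for which the following hold.*

(a) *If $\Delta>0$, every trajectory is bounded and $\sum_{k\ge1}\|F(x_k)\|^2\le CD^2$.*

(b) *If $\Delta=0$, every trajectory is bounded, $F(x_k)\to0$, and*

$$\frac1N\sum_{k=1}^N\|F(x_k)\|^2\le\frac{CD^2}{\sqrt N}\qquad(N\ge1).$$

*For each $N$, some instance on $\mathbb R^3$ has $\min_{1\le k\le N}\|F(x_k)\|^2\ge cD^2/\sqrt N>0$. On some infinite-dimensional instance, the residuals are not square summable.*

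(c) *If $\Delta<0$, there is an instance on $\mathbb R^3$ with a unique zero for which $\|x_k\|$ and $\|F(x_k)\|$ grow exponentially.*

Section 5 proves the upper bounds, and Section 6 constructs the examples. For monotone $F$ and $\rho=0$, the condition $\Delta\ge0$ also gives weak convergence of the iterates (Remark 5.3).

The examples in part (c) are necessarily nonlinear.

**Theorem 3.3.** *Let $\mathcal H$ be finite dimensional and let $F$ be affine and satisfy Assumption 3.1. For arbitrary $p_1,\dots,p_n\in\mathcal R$, every trajectory of (1) converges linearly to a zero.*

The next two results show that neither minimax structure nor strong monotonicity removes the obstruction.

**Theorem 3.4.** *Let $|\rho|<1$, and suppose $p_1,p_2,p_3\in\mathcal R$ satisfy*

$$\lambda_3^->\frac{\alpha_1\lambda_1^++\alpha_2\lambda_2^+}{\alpha_1+\alpha_2}. \tag{4}$$

*For either choice of sign, there is a function $f$ on $\mathbb R^3\times\mathbb R^2\times\mathbb R$ such that $F=(\nabla_1f,-\nabla_2f,\pm\nabla_3f)$ satisfies Assumption 3.1 and (1) has a nonconstant periodic trajectory.*

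Taking $p_3=p_2$ and the minus sign gives a minimax problem with one pair on each side. Taking $p_1=p_2$ reduces (4) to $\lambda_3^->\lambda_1^+$. Thus $\Delta\ge0$ is also the exact condition for minimax problems if a block may contain variables from both sides.

**Theorem 3.5.** *Let $\rho=0$, and suppose $p_1,p_2\in\mathcal R$ satisfy $\lambda_2^-\ge10^5\max\{\lambda_1^+,1/\alpha_1\}$. Then (1) has a nonconstant periodic trajectory for some strongly monotone $1$-Lipschitz operator on a finite-dimensional space.*

Since $\lambda^-$ is unbounded on $\mathcal R$, every admissible $p_1$ has such a partner. If $\alpha_1\le\beta_1$, then $1/\alpha_1\le\lambda_1^+$. In that range, the requirement $\lambda_2^-\le\lambda_1^+$ is therefore necessary up to an absolute factor even for strongly monotone operators. Theorems 3.3–3.5 are proved in Appendix A.

## 4 Compatible sets and parameter choices

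We first relate the intervals to the curved boundary of $\mathcal R$. For $\max\{0,\rho\}<b<1$, define

$$q:=\frac b{1-b^2},\qquad \gamma:=1+2(b-\rho)q,\qquad a:=\Psi(b)=\frac{2(b-\rho)}\gamma,\qquad \Lambda(b):=q\gamma. \tag{5}$$

**Lemma 4.1.** *The boundary pair $(a,b)$ satisfies $a+2b<2$ and $\lambda^-(a,b)=\lambda^+(a,b)=\Lambda(b)$. Every $p=(\alpha,\beta)\in\mathcal R$ satisfies $\sigma<2$ and $\lambda^-(p)<\Lambda(\beta)<\lambda^+(p)$. The function $\Lambda$ is positive, strictly increasing and unbounded, and it attains every positive number in $I(p)$.*

*Proof.* Substitution gives

$$4-(a+2b)^2=\frac{4(1-\rho^2)}{\gamma^2},\qquad a+2b+2\rho=\frac{4q(1-\rho^2)}{\gamma},\qquad 2(b-\rho)-a=q\gamma a^2,$$

which proves the first claim. The expression

$$\lambda^-=\frac{1+\rho}{2(2-\sigma)}-\frac{1-\rho}{2(2+\sigma)}$$

is strictly increasing in $\sigma\in(0,2)$. For fixed $\beta$, the value $\lambda^+$ is strictly decreasing in $\alpha\in(0,2(\beta-\rho)]$. Comparing $p$ with $(\Psi(\beta),\beta)$ proves the second claim.

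Both $q$ and $\gamma$ are positive and increasing in $b$, and $\Lambda(b)\to\infty$ as $b\uparrow1$. At the left endpoint, $\Lambda$ tends to $0$ if $\rho\le0$ and to $\rho/(1-\rho^2)$ if $\rho>0$. In the latter case, $\sigma>2\rho$ gives $\lambda^-(p)>\rho/(1-\rho^2)$. Continuity proves the last claim. □

Call $\mathcal P\subseteq\mathcal R$ *compatible* if residuals vanish on every instance whenever all blocks choose their pairs from $\mathcal P$.

**Corollary 4.2.** *A set is compatible if and only if all its two-element subsets are. For $\rho\ge0$, the maximal compatible sets are exactly*

$$\mathcal S_b:=\{p\in\mathcal R\mid\Lambda(b)\in I(p)\},\qquad \rho<b<1.$$

*Proof.* By Theorem 3.2, compatibility means that $\lambda^-(p)\le\lambda^+(p')$ for all $p,p'\in\mathcal P$. For nonempty compatible $\mathcal P$, every interval thus contains $\sup_{\mathcal P}\lambda^-$. This number is positive if $\rho\ge0$, so $\mathcal P\subseteq\mathcal S_b$ for some $b$. Conversely, $\mathcal S_b$ is compatible and contains the pairs $(\alpha,b)$ with $0<\alpha<\Psi(b)$. Their intervals shrink to $\{\Lambda(b)\}$ as $\alpha\uparrow\Psi(b)$, so no pair can be added. □

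The blocks therefore need to agree on only one number. In particular, a common correction parameter is always enough: if all $\beta_i=\beta$, arbitrary steps $0<\alpha_i<\Psi(\beta)$ give $\Delta>0$.

For $\rho=0$, every pair with $\alpha\le\beta<1/\sqrt3$ has $\sqrt3$ in the interior of its interval. Players using standard OG may then choose their admissible steps independently. For comparison, the noiseless condition of Hsieh et al. (2022) is $\beta_i\le1/(2\sqrt3)$ and $\alpha_i\le\beta_i/4$, after normalizing the joint Lipschitz bound implied by their assumptions to one.

This independence can fail for $\rho>0$. At $\rho=1/9$, we have $\Psi(1/4)=15/58$ and $\Psi(1/2)=21/41$, so the OG steps $1/4$ and $1/2$ are both admissible. However,

$$I\left(\tfrac14,\tfrac14\right)=\left[\tfrac{28}{99},\tfrac49\right],\qquad I\left(\tfrac12,\tfrac12\right)=\left[\tfrac{62}{63},\tfrac{10}9\right].$$

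Halving the step in one block can thus turn square-summable residuals into exponential divergence. With $p_1=(1/4,1/4)$ and $p_2=p_3=(1/2,1/2)$, condition (4) becomes $62/63>8/9$. This gives the minimax cycle stated in the abstract.

## 5 Lyapunov analysis with a shared multiplier

Suppose $\Delta\ge0$, and fix a positive $\lambda\in\bigcap_iI(p_i)$. Translate so that $x_\star=0$, and write

$$F_k:=F(x_k),\qquad d_k:=x_k-x_{k-1},\qquad m_k:=\tfrac12(F_k+F_{k-1}),\qquad h_k:=\tfrac12(F_k-F_{k-1}).$$

With $y_k^i:=x_k^i+\beta_iF^i_{k-1}$, the recurrence gives

$$y^i_{k+1}=y^i_k-\alpha_iF^i_k,\qquad d^i_{k+1}=-\alpha_im^i_k-\sigma_ih^i_k. \tag{6}$$

For a pair $p$, define

$$\kappa_p:=\tfrac12(\alpha+2\rho+\lambda\alpha\sigma),\qquad Q_p(x,w):=\frac1\alpha\|x+\beta w\|^2-\kappa_p\|w\|^2.$$

Our potential is

$$V_k:=\lambda\|d_k\|^2+\sum_iQ_{p_i}(x_k^i,F^i_{k-1}). \tag{7}$$

### 5.1 Descent identity

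**Lemma 5.1.** *For all $k\ge1$,*

$$\begin{aligned}V_k-V_{k+1}={}&2\big(\langle F_k,x_k\rangle+\rho\|F_k\|^2\big)+\lambda\big(\|d_k\|^2-\|F_k-F_{k-1}\|^2\big)\\&+\sum_i\Big[\alpha_i^2(\lambda_i^+-\lambda)\|m_k^i\|^2+(4-\sigma_i^2)(\lambda-\lambda_i^-)\|h_k^i\|^2\Big].\end{aligned} \tag{8}$$

*Every term on the right is nonnegative.*

*Proof.* Consider one block and omit its index. By (6),

$$\begin{aligned}&\frac{\|y_{k+1}\|^2-\|y_k\|^2}\alpha+2\langle F_k,x_k\rangle+2\rho\|F_k\|^2+\lambda\big(\|d_{k+1}\|^2-4\|h_k\|^2\big)\\&\quad=(\alpha+2\rho)\|m_k+h_k\|^2-2\beta\big(\|m_k\|^2-\|h_k\|^2\big)+\lambda\big(\|\alpha m_k+\sigma h_k\|^2-4\|h_k\|^2\big)\\&\quad=-\alpha^2(\lambda^+-\lambda)\|m_k\|^2-(4-\sigma^2)(\lambda-\lambda^-)\|h_k\|^2+4\kappa_p\langle m_k,h_k\rangle.\end{aligned}$$

Use $4\langle m_k,h_k\rangle=\|F_k\|^2-\|F_{k-1}\|^2$ and sum over the blocks to obtain (8). Nonnegativity follows from Assumption 3.1 and the choice of $\lambda$. □

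### 5.2 Coercivity by comparison with the boundary

The forms $Q_{p_i}$ may be indefinite, and Assumption 3.1 cannot be applied to individual blocks. We therefore bound all of them below by the form of a single boundary pair.

**Lemma 5.2.** *There is $\varepsilon>0$, depending only on $\rho$, $\lambda$ and the pairs, such that*

$$V_k\ge\varepsilon\big(\|x_k\|^2+\|F_{k-1}\|^2\big). \tag{9}$$

*Proof.* By Lemma 4.1, $\lambda=\Lambda(b)$ for some $b$. Use the notation (5), and put $p_0:=(a,b)$ and $\sigma_0:=a+2b$. We first show that $Q_p-Q_{p_0}$ is positive definite for each $p=p_i$.

The inequality $\lambda^-(p)\le\lambda$ gives $\sigma\le\sigma_0$. The inequality $\lambda^+(p)\ge\lambda$ gives $\sigma\ge2\rho+2\alpha+\lambda\alpha^2$, which is an equality for $p_0$. Hence

$$0\le\sigma_0-\sigma\le(a-\alpha)\big(2+\lambda(a+\alpha)\big). \tag{10}$$

Since $p\ne p_0$, this forces $\alpha<a$. In particular, the coefficient of $\|x\|^2$ in $Q_p-Q_{p_0}$ is positive. Set $\tau:=(\sigma_0-\sigma)/(a-\alpha)$. Minimizing $Q_p-Q_{p_0}$ over $x$ leaves $\|w\|^2$ times

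$$\kappa_{p_0}-\kappa_p-\frac{(b-\beta)^2}{a-\alpha}=\frac{a-\alpha}4\Big[1+2\lambda\sigma_0-\tau(\tau-2-2\lambda\alpha)\Big]. \tag{11}$$

By (10),

$$\tau(\tau-2-2\lambda\alpha)\le\tau\lambda(a-\alpha)\le2\lambda a+\lambda^2a^2.$$

The bracket in (11) is therefore at least $1+\lambda(4b-\lambda a^2)$. This is positive because $b-\rho<1+b$ and $a<2(1-b)$ give $\lambda a^2=2(b-\rho)qa<4b$. Positive definiteness follows, and summing over the blocks yields

$$V_k\ge\varepsilon\big(\|x_k\|^2+\|F_{k-1}\|^2\big)+Q_{p_0}(x_k,F_{k-1})+\lambda\|F_k-F_{k-1}\|^2.$$

Finally, $\kappa_{p_0}=b\gamma$, and expansion using (5) gives

$$\begin{aligned}Q_{p_0}(x,w)+\lambda\|u-w\|^2={}&\frac2{1-b^2}\big(\langle u,x\rangle+\rho\|u\|^2\big)+q\big(\|x\|^2-\|u\|^2\big)\\&+\frac1{2(b-\rho)}\Big\|x+b\gamma w-\frac{2(b-\rho)}{1-b^2}u\Big\|^2.\end{aligned} \tag{12}$$

At $(x,w,u)=(x_k,F_{k-1},F_k)$, all three terms are nonnegative by Assumption 3.1. □

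### 5.3 Residual bounds

*Proof of the upper bounds in Theorem 3.2.* Below, $C$ may change from line to line. We have $0\le V_k\le V_1\le CD^2$, so (9) bounds $\|x_k\|$, $\|F_k\|$ and $\|y_k\|$ by $CD$.

If $\Delta>0$, choose $\lambda$ in the interior of every interval. Telescoping (8) gives $\sum_k(\|m_k\|^2+\|h_k\|^2)\le CD^2$. Since $F_k=m_k+h_k$, part (a) follows.

Now let $\Delta=0$. For a block with $\lambda_i^+>\lambda$, telescoping still gives $\sum_k\|m_k^i\|^2\le CD^2$. For a block with $\lambda_i^+=\lambda$, we have $\lambda_i^-<\lambda$ and hence $\sum_k\|h_k^i\|^2\le CD^2$. In such a block, (6), summation by parts and Cauchy–Schwarz give

$$\alpha_i\sum_{k=1}^N\|F_k^i\|^2=\langle F_0^i,y_1^i\rangle-\langle F_N^i,y^i_{N+1}\rangle+2\sum_{k=1}^N\langle h_k^i,y_k^i\rangle\le CD^2\sqrt N.$$

Moreover, $\alpha_i\sum_{j=0}^{r-1}F^i_{k+j}=y_k^i-y^i_{k+r}$ for every $r\ge1$. As $h_k^i\to0$, this implies $\limsup_k\|F_k^i\|\le CD/r$, so $F_k^i\to0$.

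Combining the two kinds of blocks, we obtain $m_k\to0$ and $\sum_{k=1}^N\|m_k\|^2\le CD^2\sqrt N$. Lipschitz continuity and (6) give

$$\|h_{k+1}\|\le\tfrac12\|d_{k+1}\|\le\|m_k\|+\tfrac12\big(\max_i\sigma_i\big)\|h_k\|.$$

Since $\max_i\sigma_i<2$, both conclusions pass from $m_k$ to $h_k$, and therefore to $F_k$. □

*Remark 5.3.* If $F$ is monotone and $\rho=0$, the potential may be centered at any zero $z$. It converges and differs from $\sum_i\|x^i_k-z^i\|^2/\alpha_i$ by $o(1)$. Every weak cluster point is a zero by maximal monotonicity. Opial's lemma (Bauschke & Combettes, 2017, Lemma 2.47), applied in this equivalent Hilbert norm, gives weak convergence to a zero.

## 6 Sharpness via coupled rotation and oscillation

For a pair $p$, put

$$G_p(\zeta):=-\frac\alpha{\zeta-1}-\frac\beta\zeta,\qquad \Gamma_p(\zeta):=\frac1{G_p(\zeta)}=\frac{\zeta(1-\zeta)}{(\alpha+\beta)\zeta-\beta}.$$

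The sequences $x_k=\zeta^kG_p(\zeta)u$ and $F_k=\zeta^ku$ satisfy the recurrence of a block using $p$. If $|\zeta|=1$ and $s:=|1-\zeta|^2>0$, then

$$\operatorname{Re}G_p(\zeta)=\tfrac12(\alpha-2\beta+\beta s),\qquad |G_p(\zeta)|^2=\frac{\alpha^2}s+\beta(\alpha+\beta). \tag{13}$$

We couple a mode near $1$ in the first block with a mode near $-1$ in the second. As usual, $\mathbb C$ is identified with $\mathbb R^2$.

**Proposition 6.1.** *Given $p_1,p_2\in\mathcal R$, there are $C_0,\theta_0>0$ with the following property. Suppose $P$ is a positive even integer, $\theta:=2\pi/P\le\theta_0$, $|\delta|\le\theta^3$, and*

$$\frac\delta{\alpha_1}+C_0\theta^4\le\frac{\lambda_2^--\lambda_1^+}2\,\theta^2. \tag{14}$$

*Then some positively homogeneous operator on $\mathbb C\times\mathbb R$ satisfies Assumption 3.1, vanishes only at the origin, and has a trajectory with*

$$\|x_k\|=(1+\delta)^k\|x_0\|,\qquad 1\le\|x_0\|\le2,\qquad \|F(x_k)\|\ge\frac{\theta}{2\alpha_1}(1+\delta)^k.$$

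*Proof.* Put $\mu:=\sigma_2/2\in(0,1)$, and let $\eta\in[0,1]$ be chosen later. All implicit constants depend only on $\rho,p_1,p_2$, and $\theta$ is taken sufficiently small. Since $\Gamma_1(1)=0$, $\Gamma_1'(1)=-1/\alpha_1$ and $\Gamma_2(-1)=1/\mu$,

$$\omega:=\Gamma_1\big((1+\delta)e^{\mathrm i\theta}\big)=-\frac{\mathrm i\theta}{\alpha_1}+O(\theta^2),\qquad \nu:=\Gamma_2(-1-\delta)=\frac1\mu+O(\theta^3).$$

*Construction.* Let $T\colon\mathbb R\to\mathbb R$ interpolate the values $T(k\theta)=(-1)^k\theta/2$ linearly, so that its slopes are $\pm1$. Define

$$t_0:=\frac{\eta\theta}{2(\nu-\mu)}=O(\theta),\qquad X:=\{(k\theta,(-1)^kt_0)\mid k\in\mathbb Z\},$$

$$\phi(\varphi,t):=\mu t+\eta T(\varphi),\qquad g(\varphi,t):=K\theta\min\{\theta,\operatorname{dist}((\varphi,t),X)\},$$

where $K$ is fixed below. Both functions are $2\pi$-periodic in $\varphi$ because $P$ is even. For $z=re^{\mathrm i\varphi}\ne0$ and $t=y/r$, set

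$$F(z,y):=\big((\omega+g(\varphi,t))z,\ r\phi(\varphi,t)\big). \tag{15}$$

This extends continuously by $F(0,y)=(0,\mu y)$. Since $\operatorname{Im}\omega\ne0$, the origin is the only zero.

On $X$, we have $g=0$ and $\phi=\nu t$. Hence the points

$$x_k=(z_k,y_k):=(1+\delta)^k\big(e^{\mathrm ik\theta},(-1)^kt_0\big)$$

satisfy $F(x_k)=(\omega z_k,\nu y_k)$. They form a trajectory with the stated norms.

*The weak-Minty inequality.* For $z\ne0$,

$$\langle F(x),x\rangle+\rho\|F(x)\|^2=r^2\big[E+g(1+2\rho\operatorname{Re}\omega+\rho g)\big],$$

where

$$E(\varphi,t):=\operatorname{Re}\omega+\rho|\omega|^2+t\phi+\rho\phi^2.$$

As a polynomial in $t$, the function $E$ has leading coefficient $\mu(1+\rho\mu)>0$, linear coefficient $O(\theta)$, and constant term $O(\theta^2)$. On the strip $|t|\le t_0+\theta$, both $t$ and $\phi$ are $O(\theta)$. We can therefore fix $K$, independently of $\theta,\delta,\eta$, so that $E\ge-K\theta^2/2$ everywhere and $E$ is $(K\theta/2)$-Lipschitz on the strip.

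The function $E$ has a common value $E_0$ on $X$. If $E_0\ge0$, the two bounds give $E\ge-g/2$. Since $1+2\rho\operatorname{Re}\omega+\rho g\ge1/2$, inequality (2) then holds for $z\ne0$, and everywhere by continuity. We verify $E_0\ge0$ after choosing $\eta$.

*The Lipschitz constant.* Off the axis $z=0$, the map $F$ is locally Lipschitz. Its second component is $\mu y+\eta rT(\varphi)$, whose squared gradient norm is almost everywhere at most $\mu^2+\eta^2+\theta^2/4$.

The first component has derivative $O(\theta)$. Indeed, $|\omega+g|=O(\theta)$, and $g$ is $K\theta$-Lipschitz and constant for $|t|\ge1$. On $|t|\le2$, the local map $(z,y)\mapsto(\varphi,t)$ has derivative $O(1/r)$.

Thus $\|DF\|^2\le\mu^2+\eta^2+K'\theta^2$ almost everywhere, with $K'$ independent of $\theta,\delta,\eta$. Choose

$$\eta^2:=1-\mu^2-K'\theta^2.$$

Then $F$ is $1$-Lipschitz along segments that avoid the axis, and globally by continuity.

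*The value of $E_0$.* At points of $X$,

$$t\phi+\rho\phi^2=\Big(\frac1\nu+\rho\Big)\frac{\eta^2\theta^2}{4(1-\mu/\nu)^2}=\frac{(\mu+\rho)\theta^2}{4(1-\mu^2)}+O(\theta^4)=\frac{\lambda_2^-}2\theta^2+O(\theta^4).$$

With $\omega_0:=\Gamma_1(e^{\mathrm i\theta})$, we have $\omega=\omega_0-\delta/\alpha_1+O(\theta^4)$ and $|\omega|^2=|\omega_0|^2+O(\theta^4)$. By (13), with $s=\theta^2+O(\theta^4)$,

$$\operatorname{Re}\omega_0+\rho|\omega_0|^2=\frac{s(\alpha_1-2\beta_1+2\rho+\beta_1s)}{2\big(\alpha_1^2+\beta_1(\alpha_1+\beta_1)s\big)}=-\frac{\lambda_1^+}2\theta^2+O(\theta^4).$$

Consequently,

$$E_0=\frac{\lambda_2^--\lambda_1^+}2\theta^2-\frac\delta{\alpha_1}+O(\theta^4).$$

For a sufficiently large constant $C_0$, condition (14) gives $E_0\ge0$. □

*Proof of the lower bounds in Theorem 3.2.* If $\Delta\le0$, the minimum and maximum defining $\Delta$ are attained at different blocks. Relabel them so that $\Delta=\lambda_1^+-\lambda_2^-$, and take the other blocks to be trivial.

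If $\Delta<0$, then $\delta=\theta^3$ satisfies (14) for small $\theta$. This proves part (c).

If $\Delta=0$, take $\delta=-\alpha_1C_0\theta^4$ and $P=P_0\lceil N^{1/4}\rceil$, where $P_0$ is a sufficiently large fixed even integer. Then $|\delta|\le\theta^3$ and $N|\delta|\le1/2$. It follows that $D^2\le8$ and $\|F(x_k)\|\ge\theta/(4\alpha_1)$ for $k\le N$. Since $\theta\ge\pi/(P_0N^{1/4})$, this proves the lower bound in part (b).

With the same formula for $\delta$, the example with parameter $P$ satisfies $\sum_k\|F(x_k)\|^2\ge c'P^2$ for a constant $c'>0$. Take the Hilbert direct sum of the examples with $P=2^jP_0$, $j\ge1$, and scale the $j$th trajectory by $2^{-j}$. The sum operator satisfies Assumption 3.1. By homogeneity we obtain a trajectory with $D<\infty$, and each summand contributes at least $c'P_0^2$ to the sum of squared residuals. □

## 7 Conclusion

Blockwise GOGD has vanishing residuals on all Lipschitz weak-Minty problems exactly when every pair is admissible and the intervals (3) intersect. The condition can be checked two blocks at a time, and its equality case has a worst-case rate of its own. For monotone operators, and for minimax problems with exactly one pair on each side, we have shown that admissible pairs can be incompatible. We have not determined the exact thresholds in those two classes.

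## A Additional proofs

For $|\zeta|=1$ and $s=|1-\zeta|^2>0$, we use the abbreviations

$$\begin{aligned}A_i&:=2\big(\operatorname{Re}G_i(\zeta)+\rho\big)=\alpha_i-2\beta_i+2\rho+\beta_is,\\ B_i&:=s\big(|G_i(\zeta)|^2-1\big)=\alpha_i^2-s\big(1-\beta_i(\alpha_i+\beta_i)\big).\end{aligned} \tag{16}$$

### A.1 Proof of Theorem 3.3

For linear operators, the shared multiplier may depend on the frequency. We first show that for every $s\in(0,4]$ there is $\lambda\ge0$ with

$$A_i+\lambda B_i<0\qquad\text{for all }i. \tag{17}$$

Define the increasing function

$$S(b):=\frac{4(b-\rho)^2}{(b-\rho)^2+1-\rho^2},\qquad \max\{0,\rho\}<b<1.$$

By (5), we have $2(b-\rho)-a=\Lambda(b)a^2=bS(b)$ and $1-b(a+b)=b/\Lambda(b)$. At the boundary pair $(a,b)$, the two expressions in (16) therefore equal $b(s-S(b))$ and $-b(s-S(b))/\Lambda(b)$. Both expressions increase strictly with $\alpha_i$, so for all $\lambda\ge0$,

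$$A_i+\lambda B_i<\beta_i\big(s-S(\beta_i)\big)\Big(1-\frac\lambda{\Lambda(\beta_i)}\Big).$$

Take $\lambda:=\max\{\Lambda(\beta_i)\mid S(\beta_i)\le s\}$, or $\lambda:=0$ if this set is empty. Since $S$ and $\Lambda$ both increase, the right side is nonpositive for every $i$. This proves (17).

Write $F(x)=M(x-x_\star)$ and $U:=\operatorname{ran}M$. The case $M=0$ is trivial. Let $\mathsf A$ and $\mathsf B$ multiply block $i$ by $\alpha_i$ and $\beta_i$, respectively. The residuals obey

$$F_{k+1}=F_k-M(\mathsf A+\mathsf B)F_k+M\mathsf BF_{k-1},$$

which is a linear iteration on $U\times U$. Suppose it has an eigenvalue $\zeta$ of modulus one. Then it has a solution $F_k=\zeta^ku$ with $u\ne0$ in the complexification of $U$.

If $\zeta\ne1$, the vector with blocks $x^i=G_i(\zeta)u^i$ satisfies $Mx=u$. Applying the weak-Minty and Lipschitz inequalities to its real and imaginary parts gives

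$$\sum_iA_i\|u^i\|^2\ge0,\qquad \sum_iB_i\|u^i\|^2\ge0.$$

This contradicts (17).

If $\zeta=1$, then $\mathsf Au\in\ker M$. Applying (2) at $x+tv$, with $v\in\ker M$ and $t\to\pm\infty$, shows that $\ker M\perp U$. Thus $\langle\mathsf Au,u\rangle=0$, again a contradiction.

The spectral radius is therefore a continuous function on the connected set $\mathcal R^n$ that never equals one. When all pairs coincide, it is less than one by Theorem 3.2(a), since every element of $U\times U$ occurs as $(F_0,F_1)$. It is thus less than one throughout $\mathcal R^n$. The residuals and increments decay geometrically, and the iterates converge linearly to a zero. □

### A.2 Proof of Theorem 3.4

We use the following extension theorem (Wells, 1973; Le Gruyer, 2009). Let $\ell>0$, and prescribe values $f_x\in\mathbb R$ and vectors $g_x\in\mathbb R^d$ on a subset of $\mathbb R^d$. If

$$f_y\le f_x+\tfrac12\langle g_x+g_y,y-x\rangle+\tfrac\ell4\|x-y\|^2-\tfrac1{4\ell}\|g_x-g_y\|^2 \tag{18}$$

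for all $x,y$ in the subset, then some function on $\mathbb R^d$ with $\ell$-Lipschitz gradient has these values and gradients.

*The cycle.* Let $P$ be even, $\theta=2\pi/P$ and $\zeta=e^{\mathrm i\theta}$. Put $u_i:=(\alpha_i+\beta_is)^{-1/2}$ for $i=1,2$. As $P\to\infty$, we have $A_iu_i^2\to-\alpha_i\lambda_i^+$ and $B_iu_i^2\to\alpha_i$. By (4), we can choose $H>0$ and then $P$ so that

$$A_1u_1^2+A_2u_2^2+\lambda_3^-(4-\sigma_3^2)H^2>0,\qquad B_1u_1^2+B_2u_2^2>(4-\sigma_3^2)H^2. \tag{19}$$

In $\mathbb C\times\mathbb C\times\mathbb R$, define

$$F_k:=\big(\zeta^ku_1,\ \zeta^ku_2,\ (-1)^kH\big),\qquad x_k:=\big(\zeta^kG_1(\zeta)u_1,\ \zeta^kG_2(\zeta)u_2,\ (-1)^k\sigma_3H/2\big).$$

These periodic sequences satisfy the recurrence. The first inequality in (19) says that $\langle F_k,x_k\rangle+\rho\|F_k\|^2>0$. For $k\not\equiv l\pmod P$, we have $|\zeta^k-\zeta^l|^2\ge s$, so the second gives

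$$\|x_k-x_l\|^2-\|F_k-F_l\|^2\ge\frac{|\zeta^k-\zeta^l|^2}s\big(B_1u_1^2+B_2u_2^2\big)-(4-\sigma_3^2)H^2>0.$$

*Interpolation.* Let $J$ multiply the three blocks by $1,-1,\pm1$, and put $g_k:=JF_k$. We claim that $\langle g_k+g_l,x_k-x_l\rangle=0$. The third block contributes zero. The first two contribute

$$-2\sin((k-l)\theta)\big(u_1^2\operatorname{Im}G_1(\zeta)-u_2^2\operatorname{Im}G_2(\zeta)\big),$$

which vanishes because $\operatorname{Im}G_i(\zeta)=\frac12(\alpha_i+\beta_is)\cot(\theta/2)$.

The values $0$ and gradients $g_k$ at the finitely many points $x_k$ therefore satisfy (18) for some $\ell<1$. The condition remains valid if we also prescribe value and gradient zero outside a sufficiently large ball. We obtain a compactly supported function $f_0$ on $\mathbb R^5$ with $\ell$-Lipschitz gradient and $\nabla f_0(x_k)=g_k$.

*Enforcing (2) globally.* We add a minimizing coordinate $v$ to the first block. The continuous function

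$$E(x):=\langle J\nabla f_0(x),x\rangle+\rho\|\nabla f_0(x)\|^2$$

is positive at each $x_k$. Choose smooth functions as follows:

- $\xi\colon\mathbb R^5\to[0,1]$ equals one at each $x_k$ and has compact support on which $E\ge c_1>0$;
- $\vartheta\colon\mathbb R\to\mathbb R$ is supported in $(-1,1)$, with $\vartheta(0)=0$ and $\vartheta'\le\vartheta'(0)=1$;
- $\chi\colon\mathbb R\to[0,1]$ equals zero on $(-\infty,1/2]$ and one on $[3/4,\infty)$.

For $K>0$ and $R\ge\max\{4,2\sqrt K\}$, set

$$f(x,v):=\chi(v/R)f_0(x)+\frac{Kv^2}{2R^2}-\frac KR\,\xi(x)\vartheta(v-R).$$

For fixed $K$, the gradient of $f$ is $(\ell+O(1/R))$-Lipschitz. Moreover, $\nabla f(0,0)=0$ and $\nabla f(x_k,R)=(g_k,0)$. Hence $(x_k,R)$ is a periodic trajectory for $F=(J\nabla_xf,\partial_vf)$.

It remains to check that $W:=\langle F(x,v),(x,v)\rangle+\rho\|F(x,v)\|^2$ is nonnegative. If $v\le R/2$, then

$$W=\frac{Kv^2}{R^2}\Big(1+\frac{\rho K}{R^2}\Big)\ge0.$$

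If $x\in\operatorname{supp}\xi$ and $|v-R|\le1$, then, uniformly for fixed $K$,

$$W=E(x)+K\big(1-\xi(x)\vartheta'(v-R)\big)+O(1/R)\ge c_1+O(1/R).$$

At all remaining points, $v>R/2$ and the last term of $f$ vanishes locally. Since $f_0$ and $\chi'$ have compact support, there is $C_1>0$, independent of $K$ and $R$, such that

$$W\ge\frac{Kv^2}{R^2}\Big(1-\frac{2K}{R^2}\Big)-C_1\ge\frac K8-C_1.$$

Take $K=8C_1$ and then $R$ sufficiently large. The resulting operator is $1$-Lipschitz and satisfies (2) at the origin. □

### A.3 Proof of Theorem 3.5

Here the second block oscillates at many frequencies, so that all points of its orbit are uniformly separated. Put $\Theta:=\max\{\lambda_1^+,1/\alpha_1\}$. Since $\alpha_1<2\beta_1$ and $\sigma_1<2$, we have $\Theta>1$. Choose an integer $m$ such that $P:=3m$ lies in $[1600\Theta,1603\Theta]$, and set

$$\theta:=\frac{2\pi}P,\qquad \delta:=\frac1{80P}.$$

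*The two linear parts.* Let $\omega:=\Gamma_1(e^{\mathrm i\theta})$. By (13),

$$|\omega|\le\frac\theta{\alpha_1}\le\frac{2\pi}{1600},\qquad \operatorname{Re}\omega\ge-\frac{\lambda_1^+\theta^2}2\ge-\delta.$$

For $m\le j<2m$, put $\zeta_j:=e^{\mathrm ij\theta}$. Then $|1-\zeta_j|^2\in[3,4]$, so (13) gives

$$\frac{\sigma_2^2}4\le|G_2(\zeta_j)|^2\le\frac{\sigma_2^2}3,\qquad \operatorname{Re}G_2(\zeta_j)\ge\frac{\sigma_2}4.$$

Regard $\mathbb C^m$ as a real Hilbert space, and let $\Omega:=\operatorname{diag}(\Gamma_2(\zeta_j))_j$. It follows that

$$\langle\Omega y,y\rangle\ge\tfrac38\|y\|^2,\qquad \|\Omega\|\le\frac2{\sigma_2}=1+\frac1{\lambda_2^-(2+\sigma_2)}\le1+\delta.$$

*The coupling.* Define $z_k:=\sqrt{P/8}\,e^{\mathrm ik\theta}$ and $y_k:=m^{-1/2}(\zeta_j^k)_j$. If $d:=k-l\not\equiv0\pmod P$, summing a geometric series gives

$$|\langle y_k,y_l\rangle|\le\frac{|\sin(\pi d/3)|}{m|\sin(\pi d/P)|}\le\frac{\sqrt3}2,$$

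because $m\sin(\pi/(3m))\ge1$ for $m\ge2$. Hence

$$\frac12\le\|y_k-y_l\|\le2,\qquad \frac4P\sqrt{P/8}\le|z_k-z_l|\le2\sqrt{P/8}.$$

Both correspondences $y_k\mapsto z_k$ and $z_k\mapsto y_k$ are therefore $\sqrt{2P}$-Lipschitz. By Kirszbraun's theorem (Kirszbraun, 1934), a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Denote the two extensions by $Z\colon\mathbb C^m\to\mathbb C$ and $Y\colon\mathbb C\to\mathbb C^m$, and set

$$F(z,y):=\big((\omega+2\delta)z-2\delta Z(y),\ \ (1-2\delta)\Omega y+2\delta\,\Omega Y(z)\big).$$

Then $F(z_k,y_k)=(\omega z_k,\Omega y_k)$, so $(z_k,y_k)$ is a nonconstant periodic trajectory of (1).

*Monotonicity and Lipschitz continuity.* Each coupling term is $\varepsilon$-Lipschitz with $\varepsilon:=3\delta\sqrt{2P}$, and $\varepsilon^2=18\delta/80<\delta/4$. For two points $x=(z,y)$ and $x'=(z',y')$, put $r:=|z-z'|$ and $t:=\|y-y'\|$. Then

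$$\langle F(x)-F(x'),x-x'\rangle\ge\delta r^2+\tfrac14t^2-2\varepsilon rt.$$

This quadratic form is positive definite, so $F$ is strongly monotone and has a unique zero.

Finally, $|\omega+2\delta|\le1/2$ and $(1-2\delta)\|\Omega\|\le1-\delta$. The norms of the two blocks of $F(x)-F(x')$ are thus bounded by the entries of

$$\begin{pmatrix}1/2&\varepsilon\\ \varepsilon&1-\delta\end{pmatrix}\begin{pmatrix}r\\t\end{pmatrix}.$$

The matrix has norm at most one because $\varepsilon^2\le\delta/2$. Hence $F$ is $1$-Lipschitz. □
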